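\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\newenvironment{dem}{\noindent{\bf Proof: }}{\hfill$\Box$\par\medskip}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Holes and safety areas for epidemic spread on the lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\\
In the model of Marr\'on and Tablar, an epidemic advances at time $n$ to every site within a random distance $r_n$ of the infected set. We ask whether, on $\Z^d$, a site that has escaped infection can always be cut off from the epidemic by a straight cordon. The answer is yes exactly when $d\le 3$.

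If the epidemic starts at the origin, the infected set is a sum of lattice balls,
$$S_n=A(r_1)+\cdots+A(r_n),\qquad A(r)=\{x\in\Z^d:|x|\le r\}.$$
A hole is an uninfected site in the convex hull of $S_n$. We prove that:
\begin{itemize}
\item[$i$)] For $d\le3$ there are no holes, whatever the radii.
\item[$ii$)] For $d\ge4$, $n\ge3$ and radii with continuous laws, the probability of a hole tends to one as the lattice is refined.
\item[$iii$)] There can be of the order of $n^{d-1}$ holes, and never more. For $d=4$ two values of the radius suffice. For $d\ge5$ this happens for every sufficiently large constant radius.
\end{itemize}
In particular, the convex hull of the lattice points in a large ball centered at the origin is never a normal polytope when $d\ge 5$.

\section{Introduction}
An epidemic that starts at a point of $\R^d$ and advances equally in all directions has two features that make it easy to monitor:
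\begin{itemize}
\item[a)] To know the infected set, it is enough to know how far it extends in each direction.
\item[b)] Every uninfected point is separated from all the infected ones by a hyperplane.
\end{itemize}
Both express the convexity of the infected set. When the population lives on a lattice neither is clear, because a sum of sets of lattice points may skip points of its own convex hull.

We work with the model of Marr\'on and Tablar (2009). The distribution of the infected individuals over the space of sites ${\cal S}$ is a random probability measure $\mu_n$, which evolves by
$$\mu_{n+1}(\cdot)=\int_{\cal S}\pi_{n+1}(\cdot\,;x)\,\mu_n(dx),\qquad \pi_n=\Pi(\xi_n,Y_n).$$
Their assumptions include the following, which are the only ones we need:
\begin{itemize}
\item[$i$)] The noise $\xi=(\xi_n)$ is i.i.d.
\item[$ii$)] The environment $Y=(Y_n)$ is independent of $\xi$.
\item[$iii$)] The support of $\pi_n(\cdot\,;x)$ is the ball of ${\cal S}$ with center $x$ and radius $r_n=r(\xi_n,Y_n)$.
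\end{itemize}
Let $S_n$ be the support of $\mu_n$, and let $B^\delta$ be the set of sites at distance at most $\delta$ from $B$. Then $S_{n+1}=S_n^{r_{n+1}}$. The safety areas of Marr\'on and Tablar are the sets $K_{n+1}=(S_n^{\delta_{n+1}})^c$, where $\delta_{n+1}$ is an empirical quantile of $r_1,\ldots,r_n$.

They allow both ${\cal S}=\R^d$ and ${\cal S}=\Z^d$. We take ${\cal S}=\Z^d$ and $S_0=\{0\}$, so that
\begin{equation}\label{sum}
S_n=A(r_1)+\cdots+A(r_n),\qquad S_n^{\delta}=S_n+A(\delta),
\end{equation}
where $A(r)=\{x\in\Z^d:|x|\le r\}$. Starting from a ball $S_0=A(r_0)$ only adds one summand.

\begin{rema}
{\rm Radii do not add on the lattice. If all of them equal $1$, then $S_n$ is an $\ell^1$ ball. If $d=2$, $r_1=1$ and $r_2=\sqrt2$, the diameter of $S_2$ is $2\sqrt5$ and not $2(r_1+r_2)$.}
\end{rema}

Our purpose is to decide when a) and b) hold for the sets (\ref{sum}).

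The closest earlier work concerns a single repeated summand. A lattice polytope $P$ is called normal if, for every $n$, each lattice point of $nP$ is a sum of $n$ lattice points of $P$. Bruns, Gubeladze and Micha{\l}ek (2016) asked whether the convex hull of the lattice points in an ellipsoid is normal, and proved that it is in dimension $3$. They also tested several dozen ellipsoids with axes parallel to the coordinate axes in dimensions $4$ and $5$, and all gave normal polytopes (their Remark 6.6). Gubeladze (2021) then constructed particular non-normal examples in every dimension $d\ge5$, using the lattice $\Z^d+\Z(\frac12,\ldots,\frac12)$. His examples do not decide the case of round balls in $\Z^d$. For unequal summands, Nickson and Potapov (2015) studied sums of lattice discs in the plane, and Murota and Tamura (2023) studied holes in sums of integrally convex sets. We know of no earlier result on holes in sums of three or more unequal lattice balls for $d\ge3$.

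We begin with $d\le3$, where a) and b) always hold. We then show that they typically fail for $d\ge4$, and that non-normality is the rule for large round balls when $d\ge5$. The main tool says that suitable configurations of lattice points in paraboloids are reproduced on the boundary of all sufficiently large balls.

We use the following notation:
\begin{itemize}
\item $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, $e_1,e_2,\ldots$ is the canonical basis, and $\one=(1,\ldots,1)$.
\item $\conv B$ is the convex hull of $B$. Recall that $\conv(B+B')=\conv B+\conv B'$.
\item $x\preceq y$ means that $|x_l|\le|y_l|$ for every coordinate $l$.
\item $L_k$ is the lattice of the vectors of $\Z^k$ whose coordinates are all even or all odd.
\item $V_k(y):=\sum_{1\le i<l\le k}(y_i-y_l)^2=k\sum_{l\le k}y_l^2-\big(\sum_{l\le k}y_l\big)^2$.
\end{itemize}

\section{Main results}

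\begin{defi}
Let $B$ be a finite subset of a lattice $\Lambda$. A hole of $B$ is a point of $\Lambda\cap\conv B$ that is not in $B$. We write $h_n$ for the number of holes of $S_n$ in $\Z^d$.
\end{defi}

The holes are the sites outside $B$ that no hyperplane separates strictly from $B$. So the question is whether $h_n=0$. We consider first the dimensions in which populations actually live.

\begin{theo}\label{low}
If $d\le3$, or if $n\le2$, then $h_n=0$ for all radii $r_1,\ldots,r_n\ge0$.
\end{theo}

\begin{dem}
The case $n\le2$ is Lemma \ref{two} in the Appendix. Let $n\ge3$ and $d\le3$, put $P_i=\conv A(r_i)$, and take $z\in\Z^d\cap\conv S_n$. By symmetry we may assume $z_1\ge0$.

Let $\sigma\ge0$ be the largest number such that $z+\sigma e_1\in\conv S_n$. This point is on the boundary, so it maximizes a nonzero linear form over $\conv S_n=P_1+\cdots+P_n$. Let $F_i$ be the set of maximizers of that form in $A(r_i)$. Then
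$$z+\sigma e_1\in\conv F_1+\cdots+\conv F_n,$$
and the $F_i$ lie in parallel hyperplanes, of dimension $d-1\le2$. By Lemma \ref{sf}, after renumbering,
$$z+\sigma e_1=p_1+\cdots+p_n,\qquad p_1\in P_1,\quad p_2\in P_2,\quad p_i\in A(r_i)\ \mbox{ for } i\ge3.$$

The point $y=z-(p_3+\cdots+p_n)$ is in $\Z^d$, and $y+\sigma e_1\in P_1+P_2$. Let $k=\lfloor\sigma\rfloor$ if $y_1+\sigma\ge0$, and $k=\lceil\sigma\rceil$ otherwise. Then $k\ge0$ and $y+ke_1\preceq y+\sigma e_1$. Lemma \ref{solid} gives $y+ke_1\in P_1+P_2$, and so $y+ke_1\in A(r_1)+A(r_2)$ by Lemma \ref{two}.

Hence $z+ke_1\in S_n$. Since $z\preceq z+ke_1$, Lemma \ref{solid} gives $z\in S_n$.
\end{dem}

Applying the theorem to $S_n+A(\delta_{n+1})$, we obtain a description of the safety area.

\begin{cor}
For $d\le3$ and any $\delta_{n+1}\ge0$, a site $x$ belongs to $K_{n+1}$ if and only if, for some $u\in\R^d$,
$$\langle u,x\rangle>\max_{y\in S_n}\langle u,y\rangle+\max_{y\in A(\delta_{n+1})}\langle u,y\rangle.$$
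\end{cor}

\begin{rema}
{\rm The first case outside Theorem \ref{low}, $d=4$ and $n=3$, already fails. Let $u=(2,4,6,7)$, so $|u|^2=105$. The maximum $k$ of $\langle u,\cdot\rangle$ on three lattice balls, and the points that attain it, are
$$\begin{array}{c|c|ll}
r^2&k&\multicolumn{2}{c}{\mbox{maximizers}}\\ \hline
153&126&(3,4,8,8)&(2,6,7,8)\\
214&149&(2,5,8,11)&(4,6,9,9)\\
361&194&(3,8,12,12)&(4,7,10,14)
\end{array}$$
Indeed, $105\,r^2<(k+1)^2$ in each row. A maximizer has $x_1+2x_2+3x_3=(k-7x_4)/2$, so $x_4\equiv k \pmod 2$ and $(k-7x_4)^2/56+x_4^2\le r^2$. This leaves only the listed values of $x_4$. For each of them, $(x_1,x_2,x_3)$ lies in a disc of squared radius at most $3/2$ orthogonal to $(1,2,3)$. Two lattice points of such a disc differ by $\pm(1,1,-1)$, $\pm(2,-1,0)$ or $\pm(1,-2,1)$, and trying these vectors gives no further maximizer.

Half the sum of the six points is $z=(9,18,27,31)$, so $z\in\conv S_3$. Since $\langle u,z\rangle=126+149+194$, a representation of $z$ in $S_3$ would use one maximizer from each row. None of those eight sums equals $z$, so $z$ is a hole.}
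\end{rema}

To show that this example is typical we need the next theorem, which is proved in the Appendix.

\begin{theo}\label{transfer}
Let $\Lambda\subset\R^d$ be a lattice of rank $d\ge2$, $w$ a primitive vector of $\Lambda$, and $s$ a linear form with $s(w)>0$. For $j=1,\ldots,m$, let $f_j$ be a real polynomial of degree two, $H_j=\{s\ge k_j\}$ a half-space, and $E_j\subset\Lambda$ a finite set that meets $H_j$. Suppose that:
\begin{itemize}
\item[$i$)] The $f_j$ have the same quadratic part, which is positive semidefinite with kernel $\R w$.
\item[$ii$)] The numbers $\tau_j:=f_j(w)-f_j(0)$ are positive and linearly independent over $\Q$.
\item[$iii$)] $f_j\le0$ on $E_j$, and $f_j>0$ on $(\Lambda\cap H_j)\setminus E_j$.
\end{itemize}
Then for every sufficiently large real $R$ there are a linear map $U$ with $U\Lambda=\Z^d$ and points $x_j\in\Z^d$ such that the sets $B_j=U^{-1}\big(A(R\tau_j)-x_j\big)$ satisfy
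\begin{equation}\label{trace}
E_j\subset B_j,\qquad B_j\cap H_j=E_j\cap H_j\qquad(j=1,\ldots,m).
\end{equation}
\end{theo}

The map $U$ is the same for all $j$. Therefore a sum of copies of the $B_j$ has as many holes in $\Lambda$ as the corresponding sum of balls has in $\Z^d$.

\begin{theo}\label{high}
Let $d\ge4$ and $m\ge3$, and let $\tau_1,\ldots,\tau_m>0$ be linearly independent over $\Q$. There is $R_0$ such that the following holds for all $R\ge R_0$ and all $n$. If the list $r_1,\ldots,r_n$ consists of $n_j$ copies of $R\tau_j$, $j=1,\ldots,m$, then
$$h_n\ge n_1n_2n_3.$$
\end{theo}

\begin{dem}
Suppose first that $d=4$. Take $\Lambda=L_3\times\Z$, with points $(y,t)$, and $w=(0,1)$, $s(y,t)=t$, $H_j=\{t\ge0\}$. Define
$$\begin{array}{lll}
f_j=|y-e_j|^2-1+\tau_jt,\quad&E_j=\{0,2e_j\}\times\{0\},\quad&j\le3,\\[2pt]
f_j=|y|^2+\tau_jt,&E_j=\{(0,0)\},&j>3.
\end{array}$$
For $y\in L_3$ we have $|y-e_j|\ge1$, with equality only at $y=0$ and $y=2e_j$. So Theorem \ref{transfer} applies.

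Let $B$ be the sum of $n_j$ copies of each $B_j$. By (\ref{trace}), each $B_j$ lies in $\{t\le0\}$ and meets $\{t=0\}$ in $E_j$. Hence the points of $B$ with $t=0$ are exactly the points with even coordinates in the box $[0,2n_1]\times[0,2n_2]\times[0,2n_3]$. The $n_1n_2n_3$ points of this box with all coordinates odd are in $L_3$, and they are holes of $B$.

Now let $d>4$. If $z$ is a hole in dimension $4$, then $(z,0)\in\conv S_n$. It is not in $S_n$, because deleting the last $d-4$ coordinates maps each ball into the corresponding ball of $\Z^4$.
\end{dem}

Multiplying the radii by $R$ is the same as running the epidemic on a lattice of mesh $1/R$. One might expect a fine mesh to restore the convexity of the model on $\R^d$. For $d\ge4$ the opposite happens.

\begin{cor}
Let $r_i=R\,r(\xi_i,Y_i)$, where $r(\xi_1,y)$ has a continuous distribution function for every $y$, and fix $n\ge3$. Then
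$$\lim_{R\to\infty}P(S_n\mbox{ has a hole})=\left\{\begin{array}{ll}0&\mbox{if } d\le3,\\ 1&\mbox{if } d\ge4.\end{array}\right.$$
If $\delta_{n+1}$ is one of $r_1,\ldots,r_n$, as an empirical quantile is, the same holds for the probability that $K_{n+1}$ meets the convex hull of its complement.
\end{cor}

\begin{dem}
For $d\le3$ use Theorem \ref{low}. Let $d\ge4$. Given $Y$, the variables $\tau_i=r(\xi_i,Y_i)$ are independent and have no atoms, so each nontrivial rational relation among them has probability zero. Almost surely, Theorem \ref{high} applies with $m=n$. For all $R\ge R_0(\omega)$ it gives a hole of $S_n$ and of each set $S_n+A(r_i)$, $i\le n$. Bounded convergence finishes the proof.
\end{dem}

The holes of Theorem \ref{high} are on the boundary of the convex hull and use three different radii. With fewer radii we find a second mechanism: the epidemic misses a whole lattice hyperplane that passes through the interior of its convex hull.

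\begin{theo}\label{few}
\mbox{}
\begin{itemize}
\item[$i$)] Let $d\ge5$. There is $\rho(d)$ such that, if all the radii equal $r\ge\rho(d)$, then
$$h_n\ge\binom{n+1}{4}(n+1)^{d-5}\qquad\mbox{for all } n\ge3.$$
In particular, $\conv A(r)$ is not normal for any $r\ge\rho(d)$.
\item[$ii$)] Let $d=4$ and let $\kappa\in(1,3)$ be irrational. There is $\rho'(\kappa)$ such that, if $r\ge\rho'(\kappa)$ and the radii consist of $n_1$ copies of $\kappa r$ and $n_2$ copies of $r$, then
$$h_n\ge\binom{n_1}{2}\,n_2.$$
\end{itemize}
\end{theo}

\begin{dem}
$i$) Take $\Lambda=L_5\times\Z^{d-5}$, with points $(y,t)$, and $w=(\one,0)$, $s=y_1+\cdots+y_5$, $H_1=\{s\ge1\}$. Define
$$f_1=g(y)+\sum_{l=1}^{d-5}t_l(t_l-1),\qquad g(y)=V_5(y)+6s-28,$$
$$E_1=\{0,2e_1,\ldots,2e_5\}\times\{0,1\}^{d-5}.$$
The first two conditions of Theorem \ref{transfer} hold, with $m=1$ and $\tau_1=30$. For the third, note that $g(0)<0$, that $V_5=5|y|^2-s^2\ge0$, and that the coordinates of $y\in L_5$ have the parity of $s$. There are four cases:
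\begin{itemize}
\item If $s=1$ or $s=3$, then $|y|^2\ge5$, so $g\ge2$ or $g\ge6$ respectively.
\item If $s=2$, then $g=5|y|^2-20\ge0$, with equality only at $2e_1,\ldots,2e_5$.
\item If $s=4$, then $|y|^2\ge8$, so $g\ge20$.
\item If $s\ge5$, then $g\ge6s-28\ge2$.
\end{itemize}
The sum in $t$ is nonnegative on $\Z^{d-5}$ and vanishes exactly on $\{0,1\}^{d-5}$. So the theorem applies, with $R=r/30$.

By (\ref{trace}), every point of $B_1$ has $s=2$ or $s\le0$. A sum of $n$ such points therefore never has $s=2n-1$. On the other hand, the convex hull of these sums contains
$$n\conv E_1=\{y\in[0,\infty)^5: s\le2n\}\times[0,n]^{d-5}.$$
Take $y=\one+2v$, where $v$ has nonnegative integer coordinates with sum $n-3$, and take $t\in\{0,\ldots,n\}^{d-5}$. Then $(y,t)\in\Lambda\cap n\conv E_1$ and $s=2n-1$, so $(y,t)$ is a hole. There are $\binom{n+1}{4}(n+1)^{d-5}$ such points.

\medskip
$ii$) Choose $\frac13<b<c<a<1$ with $a=\kappa b$. Take $\Lambda=L_4$, $w=(2,2,2,0)$, $s=y_1+y_2+y_3$, and
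$$f_1=\frac{1+c}{8}\,V_3(y)+y_4^2+a(s-2)-(1+c),\qquad f_2=\frac{1+c}{8}\,V_3(y)+y_4(y_4-2)+bs,$$
$$E_1=\{0,2e_1,2e_2,2e_3\},\quad H_1=\{s\ge1\},\qquad E_2=\{0,2e_4\},\quad H_2=\{s\ge-1\}.$$
The first two conditions of Theorem \ref{transfer} hold, with $\tau_1=6a$ and $\tau_2=6b$. For the third, note that $f_1(0)<0$ and that all coordinates of $y\in L_4$ have the parity of $s$. Also $V_3\ge8$ unless $y_1=y_2=y_3$, so $V_3\ge8$ whenever $3$ does not divide $s$. For $f_1$:
\begin{itemize}
\item If $s=1$, then $f_1\ge1-a>0$.
\item If $s=2$, then $f_1\ge0$, with equality only at $2e_1,2e_2,2e_3$.
\item If $s=3$, then $f_1\ge a-c>0$.
\item If $s=4$ or $s=5$, then $f_1\ge2a>0$.
\item If $s\ge6$, then $f_1\ge4a-1-c>3c-1>0$.
\end{itemize}
For $f_2$:
\begin{itemize}
\item If $s\ge0$ is even, the three terms of $f_2$ are nonnegative. They all vanish exactly at $0$ and $2e_4$.
\item If $s=\pm1$, then $f_2\ge c-b>0$.
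\item If $s\ge3$ is odd, then $f_2\ge3b-1>0$.
\end{itemize}
So the theorem applies, with $R=r/(6b)$.

By (\ref{trace}), $s=2$ or $s\le0$ on $B_1$, and $s=0$ or $s\le-2$ on $B_2$. The sum of $n_1$ copies of $B_1$ and $n_2$ copies of $B_2$ therefore has no point with $s=2n_1-1$. Its convex hull contains
$$\{(y_1,y_2,y_3)\in[0,\infty)^3:s\le2n_1\}\times[0,2n_2].$$
Hence $\one+2v$ is a hole whenever $v$ has nonnegative integer coordinates with $v_1+v_2+v_3=n_1-2$ and $v_4<n_2$. There are $\binom{n_1}{2}n_2$ such points.
\end{dem}

Finally we show that holes are shallow, with a bound that depends only on the dimension. For a single repeated summand, a bound depending on that summand is due to Khovanskii (1992).

\begin{theo}\label{upper}
For any radii, each hole of $S_n$ is within distance $(d-1)\sqrt d$ both of $S_n$ and of the complement of $\conv S_n$. Moreover,
$$h_n\le2^dd^2\,(1+r_1+\cdots+r_n)^{d-1}.$$
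\end{theo}

\begin{dem}
Let $x\in\Z^d\cap\conv S_n$. By Lemma \ref{sf}, $x=\sum p_i$ with $|p_i|\le r_i$ and at most $d$ of the $p_i$ outside $\Z^d$. Round their coordinates towards zero. This gives $x'\in S_n$ such that each $|x_l-x'_l|$ is an integer smaller than $d$. So $|x-x'|\le(d-1)\sqrt d$.

Let $z$ be a hole. By symmetry, assume that its coordinates are nonnegative. If $x=z+(d-1)\one$ were in $\conv S_n$, we would have $z\preceq x'$, and Lemma \ref{solid} would give $z\in S_n$. So $z+(d-1)\one\notin\conv S_n$, which proves the second distance bound.

By convexity, a line parallel to $\one$ then contains at most $d-1$ holes with nonnegative coordinates. These holes lie in $\{0,\ldots,\ell\}^d$, where $\ell=\lfloor\sum r_i\rfloor$, and this cube is covered by at most $d(\ell+1)^{d-1}$ such lines. It remains to add over the $2^d$ orthants.
\end{dem}

In particular, $K_{n+1}$ is disjoint from $\conv S_n$ in every dimension once $\delta_{n+1}\ge(d-1)\sqrt d$. The theorem also shows that the order $n^{d-1}$ in Theorem \ref{few} $i$) is exact. In the setting of Theorem \ref{few} $ii$), if the radii are i.i.d.\ and take both values with positive probability, the law of large numbers shows that $h_n$ is almost surely of exact order $n^3$.

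\begin{rema}
{\rm The thresholds $R_0$, $\rho$ and $\rho'$ come from a compactness argument and are not explicit. We do not treat a constant radius on $\Z^4$, nor the limit $n\to\infty$ for a general fixed law of the radius when $d\ge4$.}
\end{rema}

\section{Appendix}
Theorem \ref{transfer} follows from an approximation theorem for polynomials.

\begin{theo}\label{approx}
Let $\Lambda$, $w$ and $f_1,\ldots,f_m$ satisfy conditions $i$) and $ii$) of Theorem \ref{transfer}. Let $D\subset\R^d$ be bounded and let $\epsilon>0$. For every sufficiently large $R$ there are $N>0$, a linear map $U$ with $U\Lambda=\Z^d$, and $x_1,\ldots,x_m\in\Z^d$ such that
\begin{equation}\label{close}
\left|\frac{|x_j+Uv|^2-R^2\tau_j^2}{N^2}-f_j(v)\right|<\epsilon\qquad(v\in D,\ j=1,\ldots,m).
\end{equation}
\end{theo}

\begin{dem}
We first obtain paraboloids of the right shape in unknown positions, and then move them by a shear.

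Complete $w$ to a basis of $\Lambda$. In these coordinates $\Lambda=\Z\times\Z^{d-1}$, $v=(t,y)$ and $w=(1,0)$. Completing squares, we can write
\begin{equation}\label{form}
f_j(t,y)=q(y-c_j)+\tau_j(t-b_j),\qquad q(y)=y^{\top}Gy,
\end{equation}
with $G$ positive definite. Let $g=(g_1,\ldots,g_{d-1})$ be the first column of $G^{-1}$. We may assume that
\begin{equation}\label{generic}
1\mbox{ and the numbers }\tau_jg_l\ (j\le m,\ l\le d-1)\mbox{ are linearly independent over }\Q.
\end{equation}
Indeed, since the $\tau_j$ are independent over $\Q$, each nontrivial rational relation holds only for $g$ in a set of measure zero. So an arbitrarily small symmetric change of $G^{-1}$ achieves (\ref{generic}). It keeps the $\tau_j$ and changes (\ref{form}) on $D$ by as little as we wish.

Write $G=T^{\top}T$ with $T$ upper triangular. Let $M$ be the $d\times d$ matrix obtained from $T$ by adding a first column and a last row of zeros. Then $M$ is strictly upper triangular and $|M(t,y)|^2=q(y)$. Given $R$, define $N>0$ and $U$ by
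$$N^{d+1}\sqrt{\det G}=2R,\qquad U=I+\lfloor NM\rfloor,$$
where the integer part is taken entrywise. The matrix $U$ is integral with determinant $1$, and $U/N\to M$ as $R\to\infty$.

Let $u$ be the first row of $U^{-1}$, so that $\langle u,U(t,y)\rangle=t$. The number $|u|^2$ is the $(1,1)$ entry of $(U^{\top}U)^{-1}$. It therefore equals the minor of $U^{\top}U$ obtained by deleting the first row and column, which is $(1+o(1))N^{2(d-1)}\det G$. Hence
\begin{equation}\label{slope}
\frac{2R}{N^2|u|}\longrightarrow1.
\end{equation}
Since $U\Z^d=\Z^d$, we can write
$$R\tau_j\,\frac{u}{|u|}=x_j+U(\beta_j,\gamma_j),\qquad x_j\in\Z^d,\quad(\beta_j,\gamma_j)\in[0,1)\times[0,1)^{d-1}.$$
Then $x_j+U(t,y)=R\tau_ju/|u|+U(t-\beta_j,y-\gamma_j)$, and expanding the square gives
\begin{equation}\label{expand}
\frac{|x_j+U(t,y)|^2-R^2\tau_j^2}{N^2}=\left|\frac UN(t-\beta_j,y-\gamma_j)\right|^2+\frac{2R}{N^2|u|}\,\tau_j(t-\beta_j).
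\end{equation}

Suppose that the theorem fails along a sequence $R\to\infty$. Pass to a subsequence on which all the $(\beta_j,\gamma_j)$ converge, and from now on let these symbols denote the limits. By (\ref{slope}), the polynomials (\ref{expand}) converge, uniformly on bounded sets, to
$$\varphi_j(t,y)=q(y-\gamma_j)+\tau_j(t-\beta_j).$$

For an integer $\nu$ let $W_\nu(t,y)=(t+\nu y_1,y)$, which is an automorphism of $\Z^d$. Since $y_1=y^{\top}Gg$ and $q(g)=g_1$, completing the square again gives
$$\varphi_j(W_\nu(t,y))=q\big(y-\gamma_j(\nu)\big)+\tau_j\big(t-\beta_j(\nu)\big),$$
where, writing $\gamma_{j1}$ for the first coordinate of $\gamma_j$,
$$\gamma_j(\nu)=\gamma_j-\frac{\nu}{2}\,\tau_jg,\qquad\beta_j(\nu)=\beta_j-\nu\gamma_{j1}+\frac{\nu^2}{4}\,\tau_jg_1.$$

We use the following theorem of Weyl (1916). Let $p_1,\ldots,p_k$ be real polynomials such that every nontrivial integer combination of them has an irrational coefficient other than the constant term. Then $(p_1(\nu),\ldots,p_k(\nu))_{\nu\ge1}$ is uniformly distributed, and so dense, modulo $\Z^k$.

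Consider a nontrivial integer combination of the $\beta_j(\nu)$ and the coordinates of the $\gamma_j(\nu)$. If it involves some $\beta_j(\nu)$, its coefficient of $\nu^2$ is irrational by (\ref{generic}). Otherwise its coefficient of $\nu$ is irrational, again by (\ref{generic}). So there are $\nu$ and $z_1,\ldots,z_m\in\Z^d$ for which every $(\beta_j(\nu),\gamma_j(\nu))-z_j$ is as close to $(b_j,c_j)$ as we wish. Fix them so that
$$|\varphi_j(W_\nu(v+z_j))-f_j(v)|<\epsilon/2\qquad(v\in D,\ j=1,\ldots,m).$$

Now replace $U$ by $UW_\nu$ and $x_j$ by $x_j+UW_\nu z_j$. The left side of (\ref{expand}) then converges to $\varphi_j(W_\nu(v+z_j))$ uniformly on $D$. Thus (\ref{close}) holds for all large $R$ in the subsequence, which is a contradiction.
\end{dem}

\noindent{\bf Proof of Theorem \ref{transfer}: }
Write $v=v'+tw$ with $s(v')=0$. Then $f_j(v)=f_j(v')+\tau_jt$. The quadratic part of $f_j$ is positive definite on $\{s=0\}$, and $t$ is bounded below on $H_j$. Hence $f_j(v)\to\infty$ as $|v|\to\infty$ in $H_j$.

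Together with condition $iii$), this gives $\epsilon>0$ and a closed ball $D$, containing every $E_j$ in its interior, such that for all $j$
$$f_j\ge2\epsilon\quad\mbox{on }(\Lambda\cap H_j)\setminus E_j\mbox{ and on }\partial D\cap H_j.$$
Apply Theorem \ref{approx} to the polynomials $f_j-\epsilon$, and put
$$\psi_j(v)=|x_j+Uv|^2-R^2\tau_j^2,\qquad\mbox{so that}\qquad B_j=\Lambda\cap\{\psi_j\le0\}.$$
By (\ref{close}), $\psi_j<0$ on $E_j$. Also $\psi_j>0$ on $(\Lambda\cap H_j\cap D)\setminus E_j$ and on $\partial D\cap H_j$.

Finally let $v\in H_j\setminus D$. The segment from a point of $E_j\cap H_j$ to $v$ starts where $\psi_j<0$ and crosses $\partial D\cap H_j$, where $\psi_j>0$. As $\psi_j$ is convex, $\psi_j(v)>0$. This proves (\ref{trace}).\hfill$\Box$

\medskip
The remaining lemmas hold in every dimension. For equal radii, the first one is due to Bruns, Gubeladze and Micha{\l}ek (2016, Section 6).

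\begin{lem}\label{two}
For $r_1,r_2\ge0$, the set $A(r_1)+A(r_2)$ has no holes.
\end{lem}

\begin{dem}
Let $z\in\Z^d$ be outside this set, so that $A(r_1)$ and $z-A(r_2)$ are disjoint. The function
$$x\longmapsto\big(|x|^2-r_1^2\big)-\big(|z-x|^2-r_2^2\big)$$
is affine. It is negative on $A(r_1)$ and positive on $z-A(r_2)$. The convex hulls of these two sets are therefore disjoint, which means that $z\notin\conv A(r_1)+\conv A(r_2)$.
\end{dem}

\begin{lem}\label{solid}
Let $S$ be a finite sum of sets $A(r_i)$, and let $x\preceq y$.
\begin{itemize}
\item[$i$)] If $y\in\conv S$, then $x\in\conv S$.
\item[$ii$)] If $y\in S$ and $x\in\Z^d$, then $x\in S$.
\end{itemize}
\end{lem}

\begin{dem}
The set $S$ is invariant under changes of sign of the coordinates. This gives $i$), since $x$ is in the convex hull of the points $(\pm y_1,\ldots,\pm y_d)$. For $ii$), it is then enough to show that $y-e_l\in S$ when $y\in S$ and $y_l>0$. Some summand of $y$ has a positive $l$th coordinate, and subtracting $e_l$ from it decreases its norm.
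\end{dem}

\begin{lem}[Shapley and Folkman]\label{sf}
Let $F_1,\ldots,F_n$ be nonempty finite sets, each contained in a translate of the same subspace of dimension $k$. Every point of $\sum\conv F_i$ can be written as $\sum p_i$, with $p_i\in\conv F_i$ for all $i$ and $p_i\in F_i$ for all but at most $k$ indices.
\end{lem}

A proof is given in the appendix of Starr (1969).

\section*{Acknowledgements}
Three ideas are borrowed. The lattices $L_k$ are, up to scale, those of Gubeladze (2021). Rounding a large multiple of a triangular matrix, to imitate a given lattice with the cubic lattice of one more dimension, follows Sloane, Vaishampayan and Costa (2011). The shear in Theorem \ref{approx} was suggested by the way Elkies and McMullen (2004) use the affine symmetries of a parabola.

\end{document}
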